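# Second Order Conditions for a Strong Minimum with Continuous and Bang-Singular Control Components: Averaged Second Variation and Riccati Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strong minima in problems with a continuous control and a second control that enters linearly and ranges over a polytope, and more generally in switched systems with sliding modes. The extremal has finitely many arcs, on each of which the linear control lies inside a face of arbitrary dimension. We assume the strict Legendre condition in the continuous control, Goh's condition, and regularity of the arcs and junctions. The classical second variation does not decide strong optimality in this class. We construct a second variation by averaging over fast cycles of the control. Its positivity, together with a condition of Legendre type, is necessary and sufficient for quadratic growth in a strong neighborhood. Growth refers to the cost if the final state is free, and to an augmented Lagrangian otherwise. If at most two modes, with distinct velocities, are active at a time, the criterion reduces to Kelley's condition and a Riccati equation with jumps. For cubes of arbitrary dimension, deciding it is co-NP-hard.

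## 1 Introduction

Under a strict Legendre condition and a strict minimum principle, positivity of the second variation implies a strong minimum among bounded controls. Milyutin and Osmolovskii [12] developed this principle for controls with jumps. Osmolovskii and Maurer [14] considered systems

$$\dot x=a(t,x,v)+B(t,x,v)u,\qquad u\in U, \tag{1}$$

with a continuous control $v$ and a bang-bang control $u$ in a polyhedron, and verified their sufficient conditions by a Riccati equation with jumps. Agrachev and Motta [1] recently gave a conjugate point theory for general piecewise regular extremals. These results exclude singular arcs, which already occur in the production model of [14].

On singular arcs, closely matching necessary and sufficient conditions are known for weaker notions of optimality. For control-affine problems, Dmitruk [6] obtained them for a *Pontryagin minimum*, in which competing controls must be close in $L^1$. Aronna, Bonnans, Dmitruk and Lotito [3] treated scalar bang-singular controls. For system (1), Aronna [2] treated weak minima with a totally singular control. For a strong minimum, Hamiltonian methods give sufficient conditions. These are due to Poggiolini and Stefani [15, 16] for one singular input, Chittaro and Poggiolini [4] for an $L^1$ cost, and Chittaro and Stefani [5] for several inputs under hypotheses on their Lie algebra.

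Our aim is a necessary and sufficient condition for strong quadratic growth, with a continuous control and singular faces of any dimension. This requires a different second variation. A trajectory at distance $r$ from a singular arc can traverse a small loop about $1/r$ times, with two effects of order $r$. First, $v$ can take different values at different vertices of $U$. Second, noncommuting control fields produce a drift. The classical second variation contains neither effect, and each can prevent a strict Pontryagin minimum from being a strong minimum.

Several ingredients are classical. Sliding modes are due to Gamkrelidze [8], and Legendre conditions on closed loops to Dmitruk [6]. Averaging over fast motions comes from singularly perturbed control; see Gaitsgory [7]. The algebraic constraint on the Riccati matrix goes back to Jacobson [11], and its jump condition to Osmolovskii and Lempio [13].

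Sect. 2 states the problem and the assumptions. Sect. 3 introduces the averaged second variation and the main result, Theorem 1, which is proved in Sect. 4. In Sect. 5 we derive an exact Riccati test for two active modes. Sect. 6 gives examples of both effects and the hardness result.

## 2 Control Problem on a Fixed Time Interval

### 2.1 The Main Problem

On $\Delta=[t_0,t_f]$, a control is a measurable pair consisting of a *mode* $i(t)\in\{1,\dots,N\}$ and a value $v(t)\in V_{i(t)}$. The sets $V_i\subset\mathbb R^{k_i}$ are compact, and $k_i=0$ is allowed. We consider the problem

$$\text{Minimize}\quad \mathcal J=J(x(t_f))+\int_\Delta F^{i(t)}(t,x,v)\,dt \tag{2}$$

subject to

$$\dot x=f^{i(t)}(t,x,v),\qquad x(t_0)=x_0,\qquad K(x(t_f))=0. \tag{3}$$

The functions $f^i,F^i$ are of class $C^3$, and $J,K$ are of class $C^2$. A *process* satisfies the first two relations in (3). It is *admissible* if also $K=0$.

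A *relaxed* process uses a convex combination of finitely many controls, with measurable weights. By the chattering lemma [8], its trajectory and cost are uniform limits of those of ordinary processes. For a continuous family indexed by a compact finite-dimensional set, the approximation can be chosen uniform and continuous in the parameter.

System (1), with a polytope $U$, a compact range for $v$ and a running cost affine in $u$, is included by taking the vertices of $U$ as modes. Its processes are relaxed processes of (3), and they include all ordinary ones.

### 2.2 Minimum Principle and Structure of the Extremal

For $z=(x,\psi)$ put

$$H^i(t,z,v)=F^i+\psi\cdot f^i,\qquad h_i=\min_{v\in V_i}H^i,\qquad h=\min_i h_i .$$

Let $\theta=\{t_1,\dots,t_s\}\subset(t_0,t_f)$ divide $\Delta$ into closed *arcs*. We fix a continuous function $z(t)$ and weights $w_i(t)$ with sum one. On each arc, $w_i$ is positive and of class $C^1$ for $i$ in a fixed set $\mathcal I=\mathcal I(t)$, and is zero otherwise. One-sided values at a junction $t_k$ are marked by $\pm$, and jumps by $[\,\cdot\,]^k$. Mode $i$ is *active* at $t$ if

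$$e_i(t):=h_i(t,z(t))-h(t,z(t))=0 .$$

**(A1)** The active modes form the set $\mathcal I(t)$ for $t\notin\theta$, and $\mathcal I^-\cup\mathcal I^+$ at a junction. For each active mode, $H^i(t,z(t),\cdot)$ has a unique minimizer $v_i(t)$, which is interior to $V_i$ and has $H^i_{vv}>0$. Writing $f_i,g_i$ for the values of $f^i,H^i_x$ at this point, we have

$$\dot x=\sum w_if_i,\qquad \dot\psi=-\sum w_ig_i,\qquad \psi(t_f)=l'(x(t_f)),\qquad l=J+\beta K,$$

for some multiplier $\beta$. The trajectory $x$ satisfies the boundary conditions in (3).

By the implicit function theorem, $v_i,f_i,g_i$ extend to times near those at which $i$ is active, and $h_i$ is of class $C^3$ near the corresponding points. Derivatives of $H^i,f^i$ are evaluated at $(t,z(t),v_i(t))$. Put

$$b_i=f_i-\dot x,\qquad Y(t)=\operatorname{span}\{b_i(t):i\in\mathcal I(t)\}.$$

Let $P(t)$ be the orthogonal projector onto $Y(t)$, and let $\pi=\mathrm{Id}-P$.

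**(A2)** The dimension of $Y(t)$ is constant on each arc. There is a continuous symmetric matrix $S(t)$, of class $C^1$ on each arc, such that $g_i+Sf_i$ is the same for all modes active at $t$.

On an arc with affinely independent velocities $f_i$, the existence of $S$ is Goh's classical necessary condition [10]. Assumption (A2) is automatic if at most two modes are active at a time and their velocities differ; see Sect. 5. By (A2), the vector

$$\rho_i=g_i+\dot\psi+Sb_i$$

vanishes whenever $i$ is active.

**(A3)** Each junction is of one of the following types. The expansions refer to each $i\in\mathcal I^-\cup\mathcal I^+$ on a side where it is inactive.

* *Switch:* $\mathcal I^-\cap\mathcal I^+=\emptyset$, $Y^-=Y^+$, and $e_i(t)=D_k|t-t_k|+o(|t-t_k|)$ with $D_k>0$.
* *Entry* ($\mathcal I^-\subsetneq\mathcal I^+$) or *exit* ($\mathcal I^+\subsetneq\mathcal I^-$): $e_i(t)=\kappa_i(t-t_k)^2+o((t-t_k)^2)$ with $\kappa_i>0$. Here we put $D_k=0$.

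At a bang-bang switch, $D_k$ is the quantity $D^k(H)$ of [14]. We do not require the minimizers $v_i$ of different modes to agree.

### 2.3 Strong Minimum and Quadratic Growth

Let $\mathcal J^*$ be the cost of the reference process. For a process with trajectory $\tilde x$, put $\delta x=\tilde x-x$, $\delta x_f=\delta x(t_f)$ and

$$\mathcal L=\mathcal J-\mathcal J^*+\beta K(\tilde x(t_f)),\qquad \gamma=|\delta x_f|^2+\int_\Delta|\delta x|^2dt .$$

The reference process is a *strong minimum* if $\mathcal J\ge\mathcal J^*$ for all admissible processes with $\|\delta x\|_\infty$ small.

**Definition 1.** *Quadratic growth* holds if there are $c,C>0$ such that

$$\mathcal L+C|K(\tilde x(t_f))|^2\ge c\gamma \tag{4}$$

for all processes with $\|\delta x\|_\infty$ small.

On admissible processes, (4) reads $\mathcal J-\mathcal J^*\ge c\gamma$, so it implies a strong minimum with a locally unique trajectory. By the chattering lemma, (4) extends to relaxed processes. In particular, it has the same meaning for system (1).

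## 3 Necessary and Sufficient Conditions

### 3.1 Cycles and the Critical Cone

Fix $t\notin\theta$. A *cycle* at $t$ is a bounded measurable periodic triple $(y,\omega,\bar v)$ of functions of $\tau\in\mathbb R$. Here $\omega$ is a vector of convex weights on $\mathcal I(t)$, $\bar v_i\in\mathbb R^{k_i}$, and

$$y(\tau)\in Y(t),\qquad y'(\tau)=\sum\omega_i(\tau)b_i(t).$$

Let $\mathcal P$ be the finite-dimensional space of families $\varphi=(\varphi_i)$ of polynomials of degree at most two in $(y,\bar v)$. The *mean* of a cycle of period $T$ is the linear functional

$$m[\varphi]=\frac1T\int_0^T\sum\omega_i\,\varphi_i(y,\bar v_i)\,d\tau .$$

Denote by $\mathcal C(t)\subset\mathcal P^*$ the closure of the set of means, and put

$$\Lambda_i(\bar x,\bar v)=f^i_x\bar x+f^i_v\bar v .$$

**Definition 2.** A *variation* is a tuple $\bar z=(p,m,\xi,\bar x_f)$ with the following properties. The function $t\mapsto m_t$ is integrable, and $m_t\in\mathcal C(t)$ a.e. The function $p(t)\perp Y(t)$ is absolutely continuous on each arc, and $\xi\in\mathbb R^s$. With the convention $\bar x=p(t)+y$ under $m_t$,

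$$\dot p=m_t[\dot\pi\bar x+\pi\Lambda],\qquad p(t_0)=0, \tag{5}$$

$$[p]^k-\xi_k[\dot x]^k\in Y^-+Y^+,\qquad \bar x_f-p(t_f)\in Y(t_f). \tag{6}$$

The *critical cone* $\mathcal K$ consists of the variations with $K'\bar x_f=0$.

### 3.2 Averaged Second Variation

Define the quadratic forms

$$L_i(\bar x,\bar v)=(H^i_{xx}+\dot S)\bar x\cdot\bar x+2H^i_{xv}\bar v\cdot\bar x+H^i_{vv}\bar v\cdot\bar v+2S\bar x\cdot\Lambda_i(\bar x,\bar v),$$

and set

$$\Omega(\bar z)=(l''-S(t_f))\bar x_f\cdot\bar x_f+\sum D_k\xi_k^2+\int_\Delta m_t[L]\,dt, \tag{7}$$

$$\|\bar z\|^2=|\bar x_f|^2+\sum D_k\xi_k^2+\int_\Delta m_t[\,|\bar x|^2+|\bar v|^2]\,dt .$$

For an ordinary extremal of (1), the classical second variation in Goh's variables is obtained by allowing only constant cycles with $\omega=w$ and all $\bar v_i$ equal.

### 3.3 Legendre Condition

Fix $t_*\in\Delta$. For $\pm\tau>0$, freeze $\mathcal I,w,b_i,L_i$ at their values at $t_*\pm0$. At an end of $\Delta$, use the available value on both sides. At an entry or exit, allow all modes of the larger set on both sides. Put

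$$\hat e_i=\kappa_i\tau^2,\qquad \hat\rho_i=\tau\dot\rho_i(t_*\pm0)$$

on the side where such a mode is inactive. In all other cases put $\hat e_i=0$ and $\hat\rho_i=0$.

A *loop* at $t_*$ is a bounded measurable triple $(y,\omega,\bar v)$, with convex weights on the allowed modes, which satisfies $y'=\sum\omega_ib_i$ and equals $(0,w,0)$ for large $|\tau|$.

**Definition 3.** The *Legendre condition* holds at $t_*$ if there is $c>0$ such that every loop satisfies

$$\int_{\mathbb R}\sum\omega_i\Big(\hat e_i+\hat\rho_i\cdot y+\tfrac12L_i(y,\bar v_i)\Big)d\tau\ \ge\ c\int_{\mathbb R}|y|^2d\tau . \tag{8}$$

### 3.4 The Main Result

**Theorem 1.** *Assume (A1)–(A3). The following are equivalent:*

*(a) quadratic growth holds;*

*(b) the Legendre condition holds at every $t_*\in\Delta$, and $\Omega(\bar z)>0$ for all $\bar z\in\mathcal K$ with $\|\bar z\|>0$;*

*(c) the Legendre condition holds at every $t_*\in\Delta$, and there are $c,C>0$ with $\Omega(\bar z)+C|K'\bar x_f|^2\ge c\|\bar z\|^2$ for all variations.*

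*If the final state is free and the reference process is a strong minimum, then $\Omega\ge0$ and (8) holds with $c=0$.*

Under a controllability assumption, it is enough to require growth on admissible processes.

**Proposition 1.** *Assume (A1)–(A3), and let the velocities $f_i$, $i\in\mathcal I(t)$, be affinely independent. Suppose that $K'\bar x(t_f)$ takes all values on the solutions of*

$$\dot{\bar x}=\sum_{i\in\mathcal I(t)}\big(w_i\Lambda_i(\bar x,\bar v_i)+\alpha_if_i\big),\qquad \sum_{i\in\mathcal I(t)}\alpha_i=0,\qquad \bar x(t_0)=0, \tag{9}$$

*with bounded $\alpha,\bar v$. If $\mathcal J-\mathcal J^*\ge c\gamma$ for some $c>0$ and all admissible processes with $\|\delta x\|_\infty$ small, then quadratic growth holds.*

## 4 Proofs

Clearly (c) implies (b). We prove that (a) implies (c) and that (b) implies (a). Positive constants $c,C$ may change from line to line.

### 4.1 Expansion of the Lagrangian

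Integrating the derivative of $\psi\cdot\delta x+\frac12S\delta x\cdot\delta x$ gives

$$\mathcal L=\tfrac12(l''-S(t_f))\delta x_f\cdot\delta x_f+o(|\delta x_f|^2)+\int_\Delta\Gamma\,dt, \tag{10}$$

where

$$\Gamma=H^i(t,\tilde x,\psi,v)-h(t,z)+\dot\psi\cdot\delta x+\tfrac12\dot S\delta x\cdot\delta x+S\delta x\cdot\big(f^i(t,\tilde x,v)-\dot x\big).$$

For a relaxed process, $\Gamma$ is averaged with the weights.

Put $E=H^i(t,z(t),v)-h(t,z(t))\ge0$. By (A1) and compactness, there is $e_0>0$ with the following property. If $E<e_0$, then $\delta v=v-v_i(t)$ is defined, $E$ is comparable to $e_i+|\delta v|^2$, and

$$\begin{aligned}\Gamma&=e_i+\rho_i\cdot\delta x+\tfrac12L_i(\delta x,\delta v)+O(|\delta x|^3+|\delta v|^3),\\ \delta\dot x&=b_i+\Lambda_i(\delta x,\delta v)+O(|\delta x|^2+|\delta v|^2).\end{aligned} \tag{11}$$

If moreover $i$ is inactive, then $t$ is near a junction at which it is active. In that case $|\rho_i|\le C|t-t_k|\le C\sqrt{e_i}$ by (A3). Therefore, for all control values and small $\delta x$,

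$$|\Gamma_{\tilde x}|\le C(|\delta x|+\sqrt E),\qquad |\Gamma-E|\le C|\delta x|(|\delta x|+\sqrt E). \tag{12}$$

Since $\sum w_ib_i=0$, the map $\alpha\mapsto\sum_{\mathcal I}\alpha_ib_i$ sends $\{\sum\alpha_i=0\}$ onto $Y(t)$. By constant rank it has a right inverse $G(t)$ of class $C^1$ on each arc. Thus every small vector $y\in Y(t)$ equals $\sum\omega_ib_i$ for the positive weights $\omega=w+Gy$.

### 4.2 Necessity

*Loops.* Take a loop at $t_*$. If $t_*$ is an end of $\Delta$, translate the loop to the appropriate side. With $\tau=(t-t_*)/\varepsilon$, apply the weights $\omega_i(\tau)$ and the controls $v_i(t)+\varepsilon\bar v_i(\tau)$ on a bounded $\tau$-interval containing the loop. Elsewhere apply the reference control.

Then $\delta x=\varepsilon y+O(\varepsilon^2)$ on that interval, and $\delta x=O(\varepsilon^2)$ afterwards. By (10) and (11), $\varepsilon^{-3}\mathcal L$ tends to the left side of (8). Also $\varepsilon^{-3}\gamma\to\int|y|^2d\tau$ and $|K|^2=O(\varepsilon^4)$. Hence (4) implies (8).

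*Approximation of a variation.* Let $\bar z$ be a variation, and let $t_*$ be a Lebesgue point of $m$ with $m_{t_*}\in\mathcal C(t_*)$. Choose a cycle $(y_0,\omega_0,\bar v)$ whose mean is close to $m_{t_*}$. Replacing $(y_0,\omega_0)$ by $((1-\varepsilon)y_0,(1-\varepsilon)\omega_0+\varepsilon w)$, we may assume that its weights are bounded away from zero. For $t$ near $t_*$, the formulas

$$y(t,\tau)=P(t)y_0(\tau),\qquad \omega(t,\tau)=\omega_0+G(t)\Big(P(t)y_0'-\sum\omega_{0i}b_i(t)\Big)$$

define a cycle at $t$ whose mean is continuous in $t$.

By Vitali's theorem, finitely many disjoint short intervals of this kind cover all but a set of small measure. On the remainder use the cycle $(0,w(t),0)$. This approximates $m$ in $L^1$.

Write (6) as $p^+=\pi^+(p^-+\xi_k[\dot x]^k+y_k)$ and $\bar x_f=p(t_f)+y_f$, with $y_k\in Y^-$ and $y_f\in Y(t_f)$. Keep $\xi_k,y_k,y_f$ fixed and solve (5) with the new means. By Gronwall's inequality, $p$, $\bar x_f$, $\Omega$ and $\|\bar z\|$ change arbitrarily little. It therefore suffices to treat variations of this piecewise form.

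*Realization.* On each piece put $\tau=t/r$ and $X_r(t)=p(t)+y(t,t/r)$. Apply the controls $v_i+r\bar v_i(\tau)$ with the weights

$$\tilde w=\omega(t,\tau)+rGP\big(\dot p+\partial_ty-m_t[\Lambda]\big).$$

These are positive for small $r$, and $r^{-1}\sum\tilde w_ib_i=P(\dot X_r-m_t[\Lambda])$. Since $\pi\dot X_r=\dot p-\dot\pi X_r$, the difference $d=\delta x/r-X_r$ satisfies, while it is bounded,

$$\dot d=\sum\omega_if^i_xd+\Big\{\sum\omega_i\Lambda_i(X_r,\bar v_i)-Pm_t[\Lambda]-\dot p+\dot\pi X_r\Big\}+O(r).$$

The expression in braces is bounded. By periodic averaging and (5), it tends weakly to zero. Hence $d\to0$ uniformly on the piece if $d\to0$ at its beginning.

It remains to produce the finitely many jumps of $X_r$ and the final value $\bar x_f$. A bounded jump of $\delta x/r$ along $Y^-$ or $Y^+$ is produced by active modes on the corresponding side, in time $O(r)$ and at cost $O(r^3)$. At a switch, move the switching time to $t_k-r\xi_k$. This adds $\xi_k[\dot x]^k+o(1)$ to $\delta x/r$, at cost $\frac12D_kr^2\xi_k^2+o(r^2)$.

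Now (10) and (11) give $\mathcal L/r^2\to\Omega/2$, and (4) yields

$$\Omega+C|K'\bar x_f|^2\ge c\Big(|\bar x_f|^2+\int m_t[|\bar x|^2]\,dt\Big).$$

Since $H^i_{vv}>0$, we also have

$$\Omega\ge c\|\bar z\|^2-C\Big(|\bar x_f|^2+\int m_t[|\bar x|^2]\,dt\Big).$$

A positive combination of these inequalities proves (c). The same constructions, applied to $\mathcal L\ge0$, prove the last assertion of Theorem 1.

### 4.3 Sufficiency

Suppose that quadratic growth fails. Then there are ordinary processes, indexed by $j$, with

$$\|\delta x\|_\infty\to0,\qquad \mathcal L+j|K|^2<\gamma/j .$$

We mostly omit the index and pass to subsequences freely. Put $r^2=\gamma+\int E\,dt$. By (10) and (12), $\int E\le2\mathcal L+C\gamma$ and $|\mathcal L|\le Cr^2$. Hence

$$0<r\to0,\qquad r^2\le C\gamma,\qquad \mathcal L\le o(r^2),\qquad K=o(r). \tag{13}$$

**Step 1: Limit measures.** Let $\mathcal W_k^\pm$ be the set of times, in a fixed small one-sided neighborhood of a switch $t_k$, at which the mode belongs to $\mathcal I^\mp$. Let $\mathcal W$ be the union of these sets. Comparison with an interval of the same measure adjacent to $t_k$ gives

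$$\int_{\mathcal W_k^\pm}E\,dt\ge\big(\tfrac12D_k-o(1)\big)|\mathcal W_k^\pm|^2. \tag{14}$$

Put $\mathcal B=\mathcal W\cup\{E>\sqrt r\}$. Then $|\mathcal W|=O(r)$ and $|\mathcal B\setminus\mathcal W|=o(r)$. Let $\mathcal A$ be the set of times outside $\mathcal B$ at which the mode is active. All other times outside $\mathcal B$ lie within $o(1)$ of an entry or exit.

The function $\delta x$ is uniformly Lipschitz and vanishes at $t_0$. Consequently,

$$|\delta x(t)|^3\le C\int_{t-c|\delta x(t)|}^{t}|\delta x|^2 . \tag{15}$$

Thus $\int_{\mathcal B}|\delta x|^2=O(r^{7/3})$, and (12) gives $\int_{\mathcal B}|\Gamma-E|=o(r^2)$.

We may assume that $\delta x_f/r\to\bar x_f$, that $r^{-2}\int_{\mathcal B}E\to\vartheta$, and that, as measures on $\Delta$,

$$r^{-2}(|\delta x|^2+E)\mathbf 1_{\Delta\setminus\mathcal B}\,dt\rightharpoonup\mu,\qquad r^{-2}\Gamma\mathbf 1_{\Delta\setminus\mathcal B}\,dt\rightharpoonup\nu .$$

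Then $|\nu|\le C\mu$, $K'\bar x_f=0$, and

$$|\bar x_f|^2+\vartheta+\mu(\Delta)=1,\qquad \tfrac12(l''-S(t_f))\bar x_f\cdot\bar x_f+\vartheta+\nu(\Delta)\le0 . \tag{16}$$

At a switch let $\xi_k=\lim(|\mathcal W_k^-|-|\mathcal W_k^+|)/r$. At other junctions let $\xi_k=0$. By (14),

$$\vartheta\ge\tfrac12\sum D_k\xi_k^2. \tag{17}$$

**Step 2: Limit dynamics.** On compact subsets of the interior of an arc, $|\pi\delta\dot x|\le C(|\delta x|+\sqrt E)$. Thus $\pi\delta x/r$ is locally bounded in $W^{1,2}$ and converges locally uniformly to a function $p$.

For $t\in\mathcal A$, let $m^j_t\in\mathcal P^*$ be evaluation at $(i,P\delta x/r,\delta v/r)$. Put $m^j_t=0$ elsewhere. These functions are bounded in $L^1$. Let $m_t\,dt$ be the absolutely continuous part of their limit measure. On polynomials of degree at most one they are bounded in $L^2$, and so converge weakly to $m_t$. By (11),

$$\nu^{ac}=\tfrac12m_t[L]\,dt,\qquad \mu^{ac}\le C\,m_t[|\bar x|^2+|\bar v|^2]\,dt . \tag{18}$$

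Let $\phi$ be continuous, of class $C^1$ on each arc, and orthogonal to $Y(t\pm0)$. Outside $\mathcal W$ we have $|\phi\cdot\delta\dot x|\le C(|\delta x|+\sqrt E)$. Indeed, for an inactive mode near an entry or exit, $\phi\cdot b_i=O(|t-t_k|)=O(\sqrt{e_i})$. On $\mathcal W_k^\pm$, the same bound holds for $\phi\cdot\delta\dot x\pm\phi(t_k)\cdot[\dot x]^k$.

Since $|\Delta\setminus\mathcal A|\to0$, the integral of this bound over $\Delta\setminus\mathcal A$ is $o(r)$. Integrating the derivative of $\phi\cdot\delta x/r$, we obtain in the limit

$$\phi(t_f)\cdot\bar x_f=\int_\Delta m_t[\dot\phi\cdot\bar x+\phi\cdot\Lambda]\,dt+\sum\xi_k\,\phi(t_k)\cdot[\dot x]^k .$$

The choice $\phi=\pi\phi_0$, with $\phi_0$ supported inside an arc, gives the differential equation in (5). In particular, $p$ is bounded and has one-sided limits. For general $\phi$ the integrand then equals $\frac d{dt}(\phi\cdot p)$, and the boundary terms give $p(t_0)=0$ and (6).

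**Step 3: Closing a piece of trajectory into a loop.** Fix $t_*\in\Delta$ and $\varepsilon>0$. Let

$$I=[t',t'']=[t_*-\delta,t_*+\delta]\cap\Delta,$$

where $\delta$ is small and $t_*\pm\delta$ are not atoms of $\mu$. By (15) and $|\delta x_f|\le r$,

$$|\delta x(t')|^3+|\delta x(t'')|^3=o(r^2). \tag{19}$$

We mark frozen values at $t_*\pm0$ by a hat. The matrix $T(t)=\hat PP(t)+\hat\pi\pi(t)$ is Lipschitz, equals the identity at $t_*$, and maps $Y(t)$ onto $\hat Y$.

Suppose first that $t_*$ is not an exit. Define $y$ on $I$ by $y(t')=TP\delta x(t')$ and

$$\dot y=Tb_i\ \text{ on }\mathcal A,\qquad \dot y=0\ \text{ on }\mathcal B,\qquad \dot y=\hat b_i\ \text{ elsewhere}.$$

For large $j$, the last case occurs only at an entry. At an exit, use the same equation with the condition $y(t'')=TP\delta x(t'')$.

The remainder $\zeta=\delta x-T^{-1}y$ equals $\pi\delta x$ at the chosen endpoint. Its derivative is bounded on $\mathcal B$, and

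$$|\dot\zeta|\le C(|\delta x|+\sqrt E+|\zeta|)\quad\text{outside }\mathcal B .$$

Thus $|\zeta|\le Cr$ for large $j$, with $C$ independent of $I$. If $t_*$ is interior to an arc, then $|\mathcal B\cap I|=o(r)$, and the oscillation of $\zeta/r$ is at most $C\sqrt\delta+o(1)$. In that case $y=TP(\delta x-\zeta)$ and $P\zeta(t')=0$, so

$$|y-P\delta x|\le\varepsilon(r+|P\delta x|) \tag{20}$$

for small $\delta$ and large $j$.

Outside $\mathcal B$, the vector $\dot y-\hat b_i$ belongs to $\hat Y$ and is $O(\delta)$. Let $\mathbf 1_i$ be the unit weight on mode $i$. For small $\delta$,

$$\omega=\frac{\mathbf 1_i+\varepsilon\hat w+\hat G(\dot y-\hat b_i)}{1+\varepsilon}$$

are convex weights that generate $y/(1+\varepsilon)$ in the frozen system. Take $\bar v_i=\delta v$ for the current mode and zero for the others. On $\mathcal B$ take $\omega=\hat w$ and $\bar v=0$.

By construction, $y(t')\in Y(t_*-0)$ and $y(t'')\in Y(t_*+0)$. Join both ends to zero outside $I$, at a fixed speed, using active modes and $\bar v=0$. The result is a loop, with $\tau=t-t_*$. By (19), the added pieces have duration $o(1)$ and contribute $o(r^2)$ to every quadratic integral. The same holds for $\mathcal B\cap I$.

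**Step 4: The limit is a variation.** Let $t_*$ be interior to an arc. Repeat the loop periodically, and divide $y$, $\bar v$ and the time variable by $r$. This gives a cycle. By (20), its mean differs from $|I|^{-1}\int_Im^j_t\,dt$ by at most

$$C\varepsilon\big(1+\mu(I)/|I|\big)+o(1).$$

Let $j\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. Differentiation of measures gives $m_{t_*}\in\mathcal C(t_*)$ for almost every $t_*$. Hence $\bar z=(p,m,\xi,\bar x_f)\in\mathcal K$.

**Step 5: The singular part is positive.** The expression in parentheses in (8) is at least $c(\hat e_i+|\bar v_i|^2)-C|y|^2$. After decreasing $c$, we may therefore replace the right side of (8) by

$$c\int\sum\omega_i(\hat e_i+|y|^2+|\bar v_i|^2)\,d\tau .$$

Apply this inequality to the loop of Step 3 at an arbitrary $t_*$. On $I\setminus\mathcal B$, by (11) and (A3), its left integrand differs from $\Gamma$ by at most

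$$C\varepsilon(|\delta x|^2+E)+C_\varepsilon|\zeta|^2 .$$

Its right integrand is at least $c(|\delta x|^2+E)-C|\zeta|^2$. Fix $\varepsilon$ small, divide by $r^2$, and let $j\to\infty$. We obtain

$$\nu(I)\ge c_*\mu(I)-C_*|I|$$

for all sufficiently short intervals of the above form, with $c_*,C_*>0$ depending on $t_*$.

At $\mu^s$-almost every point, where $\mu^s$ is the singular part, $|I|/\mu(I)\to0$. Hence $d\nu/d\mu>0$ there. Consequently $\nu^s(\Delta)\ge0$, with equality only if $\mu^s=0$.

**Step 6: Conclusion.** By (16) and (18),

$$\tfrac12\Omega(\bar z)+\Big(\vartheta-\tfrac12\sum D_k\xi_k^2\Big)+\nu^s(\Delta)\le0 .$$

All three terms are nonnegative, by (b), (17) and Step 5. Thus $\|\bar z\|=0$, $\vartheta=0$ and $\mu^s=0$. By (18), also $\mu^{ac}=0$. This contradicts the first relation in (16), and Theorem 1 is proved. ∎

### 4.4 Proof of Proposition 1

Suppose that quadratic growth fails, and take the sequence satisfying (13). Any weak limit $\tilde w$ of its mode indicators is supported on $\mathcal I(t)$ and satisfies $\sum\tilde w_ib_i=0$. By affine independence, $\tilde w=w$.

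Choose controls $(\alpha^a,\bar v^a)$ in (9), linear in $a$, such that $K'\bar x^a(t_f)=a$. Restrict $a$ to a closed ball about zero on which $w+\alpha^a\ge0$. Choose $\sigma=\sigma_j>0$ with $K=o(\sigma)$ and $\sigma=o(r)$.

Form a relaxed control as follows. Give weight $1-\sigma$ to the $j$-th control, with $v$ increased by $\sigma\bar v^a_i$ on $\mathcal A$. Give weights $\sigma(w_i+\alpha_i^a)$ to the controls $(i,v_i)$. The resulting change $d$ of the trajectory satisfies

$$\dot d=f^i_x(t,\tilde x,v)d+\sigma\Big(\mathbf 1_{\mathcal A}f^i_v\bar v^a_i+\sum_{k\in\mathcal I}\alpha_k^af_k-\delta\dot x\Big)+o(\sigma).$$

Weak convergence of the coefficients gives $d/\sigma\to\bar x^a$, uniformly in $t$ and $a$. The new value of $K/\sigma$ therefore tends uniformly to $a$.

The first bound in (12) also holds for $\Gamma_v$ on $\mathcal A$. Hence $\mathcal L$ and $\gamma$ change by $O(\sigma r)=o(r^2)$. These properties persist under a sufficiently fine chattering approximation that is continuous in $a$. Brouwer's theorem then gives a parameter for which $K=0$. The resulting admissible processes satisfy $\mathcal J-\mathcal J^*\le o(r^2)$ and $\gamma\ge cr^2$, a contradiction. ∎

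## 5 Riccati Approach

In this section we assume (A1), (A3) and

**(A4)** At most two modes are active at any time, and their velocities differ.

For system (1) with a scalar $u$ there are only two modes. We call an arc *bang* or *singular* according as it has one or two active modes.

Near a time at which two modes are active, number them $1,2$ and put $b=f_2-f_1$, $g=g_2-g_1$. The matrix

$$S=-\frac{gb^T+bg^T}{|b|^2}+\frac{(g\cdot b)\,bb^T}{|b|^4}$$

satisfies $g+Sb=0$. Extending it by a cutoff, we obtain (A2), with $\rho_i=0$ near the junctions.

### 5.1 Legendre Condition and Quadratic Form

For a symmetric matrix $Q$ put

$$M_i(Q)=H^i_{xx}+Qf^i_x+(f^i_x)^TQ-(H^i_{xv}+Qf^i_v)(H^i_{vv})^{-1}(H^i_{xv}+Qf^i_v)^T,$$

$$M(Q)=\sum w_iM_i(Q),\qquad R=(\dot S+M(S))b\cdot b . \tag{21}$$

In (21) we invert $H_{vv}$ in each mode and then average. The classical second variation averages first.

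Let $\chi=h_2-h_1$ and $\eta=(b,-g)$. The implicit function theorem gives $M_i(S)b\cdot b=h_{i,zz}\eta\cdot\eta$. Differentiating $g+Sb=0$ gives $\dot Sb\cdot b=-\eta\cdot\frac d{dt}\chi_z$. Since $\dot z=(f_1,-g_1)+w_2\eta$, the terms containing $w_2$ cancel, and

$$R=h_{1,zz}\eta\cdot\eta-\big(\chi_{tz}+\chi_{zz}(f_1,-g_1)\big)\cdot\eta=-\frac{\partial\ddot\chi}{\partial w_2}.$$

Thus $R$ is continuous across entries and exits, and $R>0$ is Kelley's strict condition for the switching function $\chi$.

Consider a loop at a point of a singular arc. It has the form $y=\sigma b$ with $\sigma'=\omega_2-w_2$, and

$$\min_{\bar v}\sum\omega_iL_i(\sigma b,\bar v_i)=R\sigma^2+\big((M_2(S)-M_1(S))b\cdot b\big)\sigma^2\sigma' .$$

The last term integrates to zero, and $\hat e_i\ge0$. Hence $R>0$ implies (8). Loops supported on the singular side give the converse. At all other times $Y=0$, and (8) holds trivially. *The Legendre condition is therefore equivalent to $R>0$ on the closed singular arcs.* Assume this from now on.

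For a cycle, the means of $\sigma^k\sigma'$ vanish. Thus every $m\in\mathcal C(t)$ on a singular arc satisfies

$$m[\mathbf 1_i\sigma^k]=w_i\,m[\sigma^k],\qquad k=0,1,2 .$$

Replace $m$ by the mean of the constant cycle

$$y=\sigma^0b,\qquad \omega=w,\qquad \bar v_i^0=m[\mathbf 1_i\bar v]/w_i,\qquad\text{where }\sigma^0=m[\sigma].$$

Equation (5) is unchanged. The value $m[L]$ decreases by $m[L((\sigma-\sigma^0)b,\bar v-\bar v^0)]$. Completing the square in $\bar v$ and using $R>0$, we see that this is at least

$$c\,m[(\sigma-\sigma^0)^2+|\bar v-\bar v^0|^2].$$

On bang arcs the same argument applies with $y=0$. It therefore suffices to test $\Omega$ on variations with constant cycles. These form a linear space, with controls $y,\bar v_i\in L^2$, and $\Omega$ is a quadratic form on it.

### 5.2 $Q$-transformation of $\Omega$

At a switch or exit we may write (6) as $p^+=p^-+\xi_k[\dot x]^k$. If the last arc is singular, we count $t_f$ as an exit, with $p^+=\bar x_f$ and with $b,-g$ in place of $[\dot x]^k,[\dot\psi]^k$.

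Let $Q$ be symmetric and of class $C^1$ on each arc, with $g+Qb=0$ on singular arcs. If $t_f$ is an exit, $Q$ has an additional value $Q_f=Q(t_f+0)$. Otherwise put $Q_f=Q(t_f)$.

The matrix $Z=Q-S$ satisfies $Z=Z\pi$, and hence $\dot ZP=Z\dot\pi$. Together with $\pi\dot\pi\pi=0$ and (5), this gives

$$\frac d{dt}(Zp\cdot p)=\dot Z\bar x\cdot\bar x+2Z\bar x\cdot\sum w_i\Lambda_i .$$

Put $\bar a_i=\bar v_i+(H^i_{vv})^{-1}(H^i_{xv}+Qf^i_v)^T\bar x$. Integration transforms (7) into

$$\begin{aligned}\Omega={}&(l''-Q_f)\bar x_f\cdot\bar x_f+\sum_k\big(D_k\xi_k^2+[Zp\cdot p]^k\big)\\&+\int_\Delta\Big((\dot Q+M(Q))\bar x\cdot\bar x+\sum w_iH^i_{vv}\bar a_i\cdot\bar a_i\Big)dt .\end{aligned} \tag{22}$$

### 5.3 Transformation of $\Omega$ to Perfect Squares

Put $n=M(Q)b-\dot g-Q\dot b$. We impose the equations

$$\dot Q+M(Q)=0\quad\text{on bang arcs}, \tag{23}$$

$$\dot Q+M(Q)=\frac{nn^T}{R},\qquad g+Qb=0\quad\text{on singular arcs}. \tag{24}$$

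When $g+Qb=0$, we have $n\cdot b=R$. Along the differential equation in (24),

$$\frac d{dt}(g+Qb)=n\,\frac{n\cdot b-R}{R}=O(|g+Qb|).$$

The constraint therefore holds on the whole arc if it holds at one point.

At an entry we require $Q$ to be continuous. The corresponding term of (22) then vanishes. At a switch or exit put

$$q_k=Q^+[\dot x]^k-[\dot\psi]^k=Z^+[\dot x]^k,\qquad d_k=D_k+q_k\cdot[\dot x]^k,$$

and require

$$d_k>0,\qquad [Q]^k=q_kq_k^T/d_k . \tag{25}$$

Expansion gives

$$D_k\xi_k^2+[Zp\cdot p]^k=(d_k\xi_k+q_k\cdot p^-)^2/d_k . \tag{26}$$

At an exit $D_k=0$, so (25) yields $g+Q^-b=0$. This is the constraint needed to continue (24) backwards.

**Theorem 2.** *Assume (A1), (A3) and (A4). Quadratic growth holds if and only if $R>0$ on the closed singular arcs and there is a symmetric matrix $Q(t)$, of class $C^1$ on each arc, such that*

*(a) $Q$ satisfies (23) and (24);*

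*(b) $Q$ is continuous at entries and satisfies (25) at switches and exits;*

*(c) $(l''-Q_f)\bar x_f\cdot\bar x_f\ge0$ whenever $K'\bar x_f=0$.*

*Proof.* Suppose that $R>0$ and that such a $Q$ exists. By (22)–(26), $\Omega$ is a sum of nonnegative terms on critical variations with constant cycles. If $\Omega=0$, then

$$\bar a_i=0,\qquad n\cdot(p+y)=0\ \text{ on singular arcs},\qquad d_k\xi_k+q_k\cdot p^-=0 . \tag{27}$$

Since $n\cdot b=R>0$, these relations determine all controls and jumps linearly from $p$. As $p(t_0)=0$, the variation vanishes. Sect. 5.1 and Theorem 1 give quadratic growth.

Conversely, quadratic growth gives $R>0$ and the coercivity of $\Omega_C=\Omega+C|K'\bar x_f|^2$. Integrate (23)–(25) backwards from $Q_f=l''+C(K')^TK'$.

Suppose that the solution exists on $[t,t_f]$. By the computation leading to (22), the minimum of $\Omega_C$ over variations on this interval with $p(t)=p_0$ equals $Z(t)p_0\cdot p_0$. It is attained by the feedback (27).

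Each such variation is the sum of two parts. One is the solution from $p_0$ with zero controls, of size $O(|p_0|)$. The other starts from zero and extends by zero to $[t_0,t]$, so coercivity applies to it. Hence

$$|Z(t)p_0\cdot p_0|\le C'|p_0|^2,$$

with $C'$ independent of $t$. Since $Z$ vanishes on $Y$, the matrix $Q$ cannot blow up on an arc.

At a switch or exit, take the variation that vanishes before $t_k$, has $\xi_k=1$, and follows (27) afterwards. It is nonzero and has $\Omega_C=d_k$. Thus $d_k>0$, and the solution extends to $t_0$. ∎

**Remark.** Without singular arcs, (23) and (25) are the backward Riccati test of [14]. At an exit from a singular arc, the same jump formula applies with $D_k=0$.

## 6 Examples

In all three examples the final state is free, and the modes are the vertices of $U$.

### 6.1 The Continuous Control Splits

Let $T>1$ and $\lambda>0$. Minimize

$$\tfrac12\int_0^T(x_1^2+v^2)\,dt+\tfrac12x_1(T)^2-\tfrac\lambda2x_2(T)^2$$

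subject to

$$\dot x_1=u,\qquad \dot x_2=uv,\qquad x(0)=(1,0),\qquad |u|\le1,\quad |v|\le1 .$$

Consider $v=0$, with $u=-1$ on $[0,1]$ and $u=0$ on $(1,T]$. Then $\psi_2=0$ and $\psi_1=\frac12(1-t)_+^2$. There is an entry at $t=1$, with $\kappa=1$, and $R=4$.

The Riccati matrix with $Q_f=\operatorname{diag}(1,-\lambda)$ is diagonal. Its first entry always exists. On *both* arcs the second satisfies

$$\dot Q_{22}=Q_{22}^2,\qquad\text{so that}\qquad Q_{22}(t)=-\frac{\lambda}{1-\lambda(T-t)} .$$

By Theorem 2 and its proof, quadratic growth holds exactly when $\lambda T<1$. For $\lambda T>1$, rapid switching $u=\pm1$ on $(1,T]$, with $v=\varepsilon u$ throughout, changes the cost in the limit by $\frac12\varepsilon^2T(1-\lambda T)<0$.

The classical second variation has $f_v=0$ on the singular arc and is coercive for all $\lambda<1$. For these values the process is indeed a strict Pontryagin minimum. Its component $x_1$ is the unique minimizer of its part of the cost, and

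$$x_2(T)^2\le(1+2\|\delta u\|_1)\|v\|_2^2 .$$

Thus for $1/T<\lambda<1$ the classical test succeeds, although the process is not a strong minimum.

### 6.2 Noncommuting Control Fields

Let $U=[-1,1]^2$ and $\lambda>0$, with no continuous control. Minimize

$$\tfrac12\int_0^1|y|^2dt+\tfrac12|y(1)|^2-\tfrac\lambda2x(1)^2$$

subject to

$$\dot y=u,\qquad \dot x=y_1u_2-y_2u_1,$$

with zero initial state. The zero process satisfies (A1)–(A3) with $\psi=0$, $S=0$ and equal weights. The Legendre condition holds because $L_i=|y|^2$. The process is a strict Pontryagin minimum for every $\lambda$, since $x(1)^2\le\|u\|_2^2\|y\|_2^2$.

Equation (5) becomes $\dot p=m_t[y_1u_2-y_2u_1]$. By Theorem 1, quadratic growth holds exactly when $\lambda\varkappa<1$, where

$$\varkappa=\sup_{\text{cycles},\ y\not\equiv0}\frac{m[y_1u_2-y_2u_1]^2}{m[|y|^2]} .$$

The Cauchy–Schwarz inequality gives $\varkappa\le2$. The cycle along $|y_1|+|y_2|=1$ gives $\varkappa\ge3/2$. Constant cycles produce no drift here, so nonconstant cycles are needed in Theorem 1.

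### 6.3 A Cube of Singular Controls

Let $U=[-1,1]^d$ and $|v|\le1$, and let $A$ be positive semidefinite. Minimize

$$\tfrac12\int_0^1(|y|^2+v^2)\,dt+\tfrac12|y(1)|^2-\tfrac12Ax(1)\cdot x(1)$$

subject to $\dot y=u$ and $\dot x=vu$, with zero initial state. As before, the zero process satisfies (A1)–(A3) and the Legendre condition. Its classical second variation is coercive and independent of $A$.

Here $\dot p=m_t[\bar vu]$, and therefore $m_t[L]\ge|\dot p|_\infty^2$, where $|\cdot|_\infty$ is the maximum norm. Equality is attained as follows. Write $\dot p/|\dot p|_\infty$ as a convex combination of the vertices of a facet. Split each weight equally between that vertex and its opposite. Take $y=0$, with $\bar v=|\dot p|_\infty$ on the facet and $\bar v=-|\dot p|_\infty$ on the opposite facet.

The averaged accessory problem thus has the Lagrangian $|\dot p|_\infty^2$, which is not quadratic for $d\ge2$. By Theorem 1, quadratic growth is equivalent to

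$$\max_{u\in\{-1,1\}^d}Au\cdot u<1 .$$

Take for $A$ the Laplacian of a graph divided by $4k$. The inequality says that the graph has no cut with at least $k$ edges. Deciding whether such a cut exists is NP-complete [9]. We have proved:

**Proposition 2.** *With the dimension as part of the input, deciding quadratic growth for system (1) is co-NP-hard. This holds already for bilinear dynamics, quadratic cost, a cube $U$, a scalar $v$, and an extremal whose classical second variation is coercive.*
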